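# Linear Programs and Non-Commutative Association Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a symmetric association scheme of order $n$, the semidefinite relaxation of max-cut is a linear program with at most $n$ inequalities, whose feasible region depends on the scheme alone. We show that this fails, even approximately, without commutativity. For the scheme given by the regular representation of the real Pauli group of order $n$, a linear relaxation with a fixed feasible region needs $n^{\Omega(\log n)}$ inequalities to improve the trivial ratio $1/2$ by a constant. The order of the exponent is optimal: on every association scheme, $n^{O(\log n)}$ inequalities suffice for any fixed ratio below 1.

Key words: association scheme, maximum cut problem, extended formulation, extraspecial group

## 1 Introduction

The maximum cut problem is a standard example of the advantage of semidefinite over linear programming. We use the following normalization. An *instance* is a symmetric nonnegative matrix $W$ of order $n$ with zero diagonal and row sums 1. A vector $x\in\{-1,1\}^n$ cuts the fraction $\mathrm{cut}_W(x):=\frac12-\frac1{2n}x^TWx$ of the total weight, and $\mathrm{mc}(W)$ is the maximum of this fraction. The semidefinite bound is

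$$\text{(SDP)}\qquad \mathrm{sdp}(W):=\max\left\{\tfrac12-\tfrac1{2n}\langle W,X\rangle:\ \mathrm{diag}(X)=e,\ X\succeq0\right\}.$$

Goemans and Williamson [9] proved that $\mathrm{mc}(W)\ge0.878\,\mathrm{sdp}(W)$.

As in [3], a *linear relaxation* for a family of instances of order $n$ consists of a polyhedron $P$, a point $\xi(x)\in P$ for each $x\in\{-1,1\}^n$, and an affine function $f_W$ for each instance, such that $f_W(\xi(x))=\mathrm{cut}_W(x)$. It gives the bound

$$\text{(LP)}\qquad \mathrm{lp}(W):=\sup\{f_W(\xi):\ \xi\in P\}.$$

Thus only the objective function depends on $W$. The *size* of the relaxation is the number of inequalities defining $P$; variables and equations are free. Its *ratio* is the infimum of $\mathrm{mc}(W)/\mathrm{lp}(W)$. The ratio $1/2$ is trivial. For the family of all graphs, Chan, Lee, Raghavendra and Steurer [3] showed that any larger constant requires superpolynomial size. Kothari, Meka and Raghavendra [14] raised this to $2^{n^{\Omega(1)}}$.

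Symmetric association schemes escape these bounds. Goemans and Rendl [8] showed that semidefinite programs with commuting data are linear programs. As a result, the instances contained in a symmetric scheme have a linear relaxation of size at most $n$ and ratio at least $0.878$. They point out that schemes can also be defined without symmetry. The matrices then need not commute, the basic example being the weighted Cayley graphs of a non-abelian group.

We ask how much of their result holds in this setting. The bounds for general graphs do not apply, since a scheme contains only very special graphs. Fawzi [7] showed that close polyhedral approximations of the semidefinite cone are large, but a constant ratio for max-cut is a much weaker demand. The closest precedent known to us comes from quantum information. Karanjai, Wallman and Bartlett [12] show that an exact classical simulation of Pauli measurements on $m$-qubit stabilizer states needs $\Omega(m^2)$ bits of memory. We use the real version of the same group, and we need a bound that tolerates a large error and applies to arbitrary nonnegative factorizations.

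We obtain matching answers.

- For every association scheme of order $n$ and every fixed ratio below 1, there is a linear relaxation of size $n^{O(\log n)}$. This is a routine sampling argument (Section 2).
- There are explicit non-commutative schemes for which every fixed ratio above $1/2$ requires size $n^{\Omega(\log n)}$. This is the main result (Sections 3 and 4). It holds even for instances with $\mathrm{mc}(W)=\mathrm{sdp}(W)$, and it uses no complexity assumption.

The proof also shows that every polytope approximating the stabilizer polytope to within a fixed error below 1 in each coordinate has extension complexity $2^{\Omega(m^2)}$. Its one deep ingredient is an inequality of Evra, Kindler and Lifshitz [6], which builds on [13, 5].

**Notation:** The all-ones matrix and vector are $J$ and $e$. We write $\|\cdot\|$ for the spectral norm, $|y|$ for Hamming weight, and $c_+$ for $\max(c,0)$. Logarithms written $\log$ are binary. Random elements of finite sets are uniform unless stated otherwise.

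## 2 Association Schemes without Symmetry

Nonzero 0,1-matrices $A_0,\dots,A_l$ of order $n\geq 2$ form an *association scheme* if their real span $\mathcal A$ satisfies the following conditions.

A1. $A_0=I$ and $\sum_iA_i=J$.

A2. The transpose of each $A_i$ is one of the $A_j$.

A3. $\mathcal A$ is closed under multiplication.

Each $A_i$ then has constant row and column sums, say $k_i$. The instances contained in $\mathcal A$ are the convex combinations of the matrices $W_i:=(A_i+A_i^T)/(2k_i)$, $i\ge1$. A linear relaxation *for the scheme* is one for this family.

The aggregation of the diagonal constraints in [8] does not need commutativity. The projection onto the lowest eigenspace of an instance $W\in\mathcal A$ is a polynomial in $W$, so it has constant diagonal. A multiple of it is therefore optimal in (SDP), and

$$\mathrm{sdp}(W)=\tfrac12\,(1-\lambda_{\min}(W)).\tag{1}$$

If the scheme is symmetric, all instances share $l+1$ eigenprojections $E_i$. Taking $\xi(x)=(x^TE_ix/n)_i$ expresses (1) as a linear program over a simplex. This is the relaxation of [8].

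In general we can sample the classes, as Alon and Roichman [1] do for Cayley graphs. Let $0<\varepsilon<1$ and $k=\lceil32\varepsilon^{-2}\ln(4n/\varepsilon)\rceil$. Define $P\subseteq\mathbb R^l$ by the $l^k$ inequalities

$$\frac1k\sum_{j=1}^k\xi_{i_j}\le\mathrm{mc}\Big(\frac1k\sum_{j=1}^kW_{i_j}\Big),\qquad i_1,\dots,i_k\in\{1,\dots,l\}.$$

Put $\xi(x)=(\mathrm{cut}_{W_i}(x))_i$. For each instance fix a convex representation $W=\sum_iw_iW_i$, and put $f_W(\xi)=\sum_iw_i\xi_i$.

Draw the $i_j$ independently with probabilities $w_i$, and let $W'=\frac1k\sum_jW_{i_j}$. Averaging the inequalities gives $\mathrm{lp}(W)\le\mathbb E\,\mathrm{mc}(W')$. The matrices $W_{i_j}-W$ are independent and symmetric, with mean zero and norm at most 2. The matrix Hoeffding inequality ([15], Theorem 1.3) gives

$$\Pr(\|W'-W\|\ge\varepsilon)\le2n\exp(-k\varepsilon^2/32)\le\varepsilon/2.$$

Since $\mathrm{mc}(W')\le\min\{1,\ \mathrm{mc}(W)+\frac12\|W'-W\|\}$, we arrive at the upper bound.

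**Theorem 1** *For $0<\varepsilon<1$, every association scheme of order $n$ has a linear relaxation of size $n^{O(\varepsilon^{-2}\log(n/\varepsilon))}$ with $\mathrm{lp}(W)\le\mathrm{mc}(W)+\varepsilon$ for all its instances.*

The theorem concerns size only. It does not say that the right-hand sides can be computed efficiently.

We now describe the schemes for the lower bound. For a finite group $G$ and $s\in G$, let $A_s$ have ones in the positions $(g,gs)$. These matrices form a scheme $\mathcal A(G)$, and $A_sA_{s'}=A_{ss'}$.

Let $V=\mathbb F_2^m$. The group $G_m$ consists of the pairs $(u,\varphi)$, with $u\in V$ and $\varphi:V\to\mathbb F_2$ affine, acting on $V\times\mathbb F_2$ by

$$(v,c)\mapsto(v+u,\ c+\varphi(v)).$$

It has order $n=2^{2m+1}$, and is known as the real Pauli group or the extraspecial 2-group of plus type. Its only nontrivial commutator is the central involution $\zeta=(0,1)$.

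Let $Q(V)$ be the space of quadratic forms, that is, of functions $q(v)=v^TBv$. It contains the linear forms, because $v_i^2=v_i$. The derivative $\partial_uq(v):=q(v+u)+q(v)$ is affine. For a subspace $U\subseteq V$, put

$$q[U]:=\{(u,\partial_uq):\ u\in U\}.$$

These are exactly the elements $(u,\varphi)$ with $u\in U$ that preserve the graph of $q$. Hence $q[U]$ is a subgroup of $G_m$ isomorphic to $U$. We call it a *section* over $U$, of dimension $\dim U$. We write $q\supseteq\sigma$ if $\sigma$ is a section over $U$ and $q[U]=\sigma$.

Two forms have the same section over $U$ precisely when their sum is constant on the cosets of $U$. So the forms $q\supseteq\sigma$ make up a coset of $Q(V/U)$. In particular, if $q$ and an $h$-dimensional $U$ are random and independent, then $q[U]$ is uniform among the sections of dimension $h$.

For a section $\rho$ over $U$ and a linear form $z\in U^*$, define

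$$\rho+z:=\{(u,\varphi+z(u)):\ (u,\varphi)\in\rho\}.$$

If $\rho=q[U]$, this is $(q+z)[U]$ for any extension of $z$ to $V$.

Each form $q$ gives a cut. Let $\psi_q$ be the character of the subgroup $K_q=q[V]\cup\zeta q[V]$ with kernel $q[V]$. Choosing a sign on one element of each left coset of $K_q$, we obtain $x_q\in\{-1,1\}^{G_m}$ with

$$x_q(gs)=x_q(g)\,\psi_q(s)\qquad(g\in G_m,\ s\in K_q).$$

Now take non-identity elements $s_i=(u_i,\varphi_i)$, $i=1,\dots,N$, of a section $\rho$ over $U$. They are commuting involutions, and $W=\frac1N\sum_iA_{s_i}$ is an instance. If $q\supseteq\rho+z$, then $s_i\in K_q$ and $\psi_q(s_i)=(-1)^{z(u_i)}$. Therefore

$$\mathrm{cut}_W(x_q)=\frac12-\frac1{2N}\sum_{i=1}^N(-1)^{z(u_i)}\qquad\text{whenever }q\supseteq\rho+z.\tag{2}$$

The eigenvalues of $W$ are the numbers $\frac1N\sum_i(-1)^{z(u_i)}$, $z\in U^*$. By (1) and (2), $\mathrm{mc}(W)=\mathrm{sdp}(W)$, just as in the Hamming scheme [2].

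## 3 Exploiting Non-Commutativity

The cut value in (2) depends on $q$ only through $z$. In this section we prove that a bounded function of $q$ cannot concentrate on a few values of $z$, apart from a contribution of order $2^{-\Omega(m^2)}$. From now on $m$ is sufficiently large, and

$$\delta:=10^{-9},\qquad t:=\lfloor\delta m/10\rfloor.$$

The argument passes to quotient spaces. We therefore keep $m$ and $t$ fixed, but work in $V=\mathbb F_2^k$ for some $k\le m$. Let $0\le h\le\min(t,k)$. Throughout, $q\in Q(V)$ and the $h$-dimensional subspace $U$ are random and independent.

Let $a$ be a nonnegative function on $Q(V)$ with mean $\alpha$, and $b$ a nonnegative function on the $h$-dimensional sections with mean $\beta$. For a section $\sigma$, let $a_\sigma$ be the mean of $a$ over the forms $q\supseteq\sigma$. If $\dim\sigma\le h$, let $b_\sigma$ be the mean of $b$ over the sections containing $\sigma$. Finally, put

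$$\bar a(q):=\mathbb E_{z\in V^*}\,a(q+z).$$

We first estimate $\mathbb E\,a(q)b(q[U])$ when neither function is concentrated on a section. Suppose that $k\ge0.9m$, that $a$ is 0,1-valued with $\alpha>0$, and that

$$a_\sigma\le2^{7\delta m\dim\sigma}\alpha,\qquad b_\sigma\le2^{7\delta m\dim\sigma}\beta\tag{3}$$

whenever the left-hand sides are defined. A section over $V$ determines $q$, so (3) implies $\alpha\ge2^{-7\delta m^2}$.

We use the following result of Evra, Kindler and Lifshitz ([6], Theorem 1.14). Let $f:\mathbb F_2^{k\times k}\to\{0,1\}$ have Fourier coefficients $\hat f(T)=\mathbb E_Bf(B)(-1)^{\mathrm{tr}\,TB}$. Suppose that $f$ has mean at most $\eta$ on every coset of every space

$$\{B:\ V_1\subseteq\ker B,\ \mathrm{im}\,B\subseteq V_2\},\qquad\dim V_1+\mathrm{codim}\,V_2=d.\tag{4}$$

Then, for every power of two $\omega\ge4$,

$$\sum_{\mathrm{rank}\,T=d}\hat f(T)^2\le2^{460d^2\omega}\,\eta^{1-2/\omega}\,\mathbb Ef.\tag{5}$$

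The map sending $B$ to the form $q_B(v)=v^TBv$ is linear and onto $Q(V)$. Its kernel consists of the symmetric matrices with zero diagonal. Hence the characters of $Q(V)$ are $\chi_T(q_B)=(-1)^{\mathrm{tr}\,TB}$ with $T$ symmetric. For these $T$, the function $f(B):=a(q_B)$ has $\hat f(T)=\hat a(T)$.

Given (4), put $Y=V_1+V_2^\perp$, so that $\dim Y\le d$. The space (4) contains the span of the matrices $z'z^T$ with $z,z'\in Y^\perp$, and this span maps onto $Q(V/Y)$. So the mean of $f$ on a coset of (4) is an average of numbers $a_\sigma$ with $\sigma$ over $Y$. By (3) we may take $\eta=2^{7\delta md}\alpha$.

For $1\le d\le2t$, choose the power of two with $10^{-4}m/d\le\omega<2\cdot10^{-4}m/d$. Then $\omega\ge4$, and (5) gives

$$\sum_{\mathrm{rank}\,T=d}\hat a(T)^2\le2^{460d^2\omega+7\delta md+14\delta m^2/\omega}\,\alpha^2\le2^{md/10}\alpha^2.\tag{6}$$

Next we decompose the conditional mean $a_{q[U]}$. Put $\iota_T(U)=1$ if $\chi_T$ is trivial on $Q(V/U)$, and $\iota_T(U)=0$ otherwise. Then

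$$a_{q[U]}=\sum_T\iota_T(U)\,\hat a(T)\chi_T(q).$$

The condition $\iota_T(U)=1$ says that $z^TTz'=0$ for all $z,z'\in U^\perp$. In that case $T$ maps $U^\perp$ into $U$, so $\mathrm{rank}\,T\le2\dim U$. Moreover $(U\cap\mathrm{im}\,T)^\perp=U^\perp+\ker T$, and therefore $\iota_T(U)=\iota_T(U\cap\mathrm{im}\,T)$.

Möbius inversion in the lattice of subspaces of $\mathrm{im}\,T$ now gives $\iota_T(U)=\sum_{Y\subseteq U}c_T(Y)$, where

$$c_T(Y)=\sum_{Y'\subseteq Y}(-1)^{\dim Y/Y'}\,2^{\binom{\dim Y/Y'}2}\,\iota_T(Y')\quad\text{for }Y\subseteq\mathrm{im}\,T,$$

and $c_T(Y)=0$ for all other $Y$. Let $w=\dim Y$. Since $Y$ has at most $2^{w^2}$ subspaces, $|c_T(Y)|\le2^{2w^2}$. If $c_T(Y)\ne0$, then $\iota_T(Y')=1$ for some $Y'\subseteq Y$. Hence $\iota_T(Y)=1$ and $w\le\mathrm{rank}\,T\le2w$.

It follows that $g_Y:=\sum_Tc_T(Y)\hat a(T)\chi_T$ depends only on $q[Y]$, that $g_{\{0\}}=\alpha$, and that

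$$a_{q[U]}=\sum_{Y\subseteq U}g_Y(q).$$

Let $1\le w\le h$. A random $w$-dimensional $Y$ lies in a given space of dimension at most $2w$ with probability at most $2^{(2w-k)w}$. By Parseval's identity and (6),

$$\mathbb E_{q,Y}\,g_Y(q)^2\le2^{4w^2}\cdot2^{(2w-k)w}\cdot2w\,2^{mw/5}\alpha^2\le2^{-0.6mw}\alpha^2.$$

The space $U$ has at most $2^{tw}$ subspaces of dimension $w$. If $Y$ is a random one, then the conditional mean of $b(q[U])$ given $q[Y]$ is $b_{q[Y]}$. By (3) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E\,a(q)b(q[U])-\alpha\beta\big|\le\sum_{w=1}^h2^{tw}\,2^{7\delta mw}\,2^{-0.3mw}\,\alpha\beta\le\tfrac12\alpha\beta.$$

After (6), we used only the mean of $a$ and the bound (6) itself. The function $\bar a$ has the same mean, and each of its Fourier coefficients is either $\hat a(T)$ or 0. So the estimate holds for $\bar a$ as well, which proves the following lemma.

**Lemma 2** *Let $0.9m\le k\le m$, let $a$ be 0,1-valued with $\alpha>0$, and suppose that (3) holds. Then both $\mathbb E\,a(q)b(q[U])$ and $\mathbb E\,\bar a(q)b(q[U])$ lie between $\frac12\alpha\beta$ and $\frac32\alpha\beta$.*

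We remove the assumption (3) by showing that an extremal pair satisfies it. For $0\le k\le m$, put $\Lambda_k:=2^{2+t/2-(m-k)}$ and consider the bilinear form

$$\Phi(a,b):=\mathbb E\,\big[(a(q)-\Lambda_k\bar a(q))\,b(q[U])\big].$$

Let $\gamma_k$ be the least nonnegative number such that

$$\Phi(a,b)\le\gamma_k\sqrt{\alpha\beta}\tag{7}$$

for all $h\le\min(t,k)$ and all 0,1-valued $a,b$. By Cauchy–Schwarz, $\gamma_k\le1$. Inequality (7) extends to functions with values in $[0,1]$: write them as averages of the indicators of their level sets, and use the concavity of the square root.

We claim that $\gamma_m\le2^{-\delta mt/2}$. Choose $k$ to maximize $2^{\delta mk}\gamma_k$. Then $\gamma_m\le2^{-\delta m(m-k)}\gamma_k$, so the claim holds if $\gamma_k=0$ or $k<m-t/2$. Assume that neither is the case. Then $\Lambda_k\ge4$, and $\gamma:=\gamma_k>0$ satisfies

$$\gamma_{k-d}\le2^{\delta md}\gamma\qquad(0\le d\le k).\tag{8}$$

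Take $h$ and nonzero 0,1-valued $a,b$ with equality in (7). We will verify (3) for this pair.

*The condition on $a$.* Let $\sigma$ be a section over a space $Y$ of dimension $d\ge1$. Put $\pi=\Pr(q\supseteq\sigma)$. Let $a'$ agree with $a$ on the forms $q\supseteq\sigma$ and vanish elsewhere. Applying (7) to $a-a'$ gives

$$\Phi(a',b)\ge\gamma\sqrt\beta\,\big(\sqrt\alpha-\sqrt{\alpha-\pi a_\sigma}\big)\ge\frac{\gamma\pi a_\sigma\sqrt\beta}{2\sqrt\alpha}.\tag{9}$$

For an upper bound, let $\tilde a(q)$ be the mean of $a(q+z)$ over $z\in Y^\perp$. These $z$ make up a fraction $2^{-d}$ of all linear forms, and they preserve the condition $q\supseteq\sigma$. Hence $\overline{a'}(q)\ge2^{-d}\tilde a(q)$ for $q\supseteq\sigma$, and

$$\Phi(a',b)\le\pi\,\mathbb E\big[(a(q)-\Lambda_{k-d}\tilde a(q))\,b(q[U])\ \big|\ q\supseteq\sigma\big].\tag{10}$$

Fix $q_0\supseteq\sigma$ and write $q=q_0+q'$ with $q'\in Q(V/Y)$. Condition on the event $\dim(U\cap Y)=j$, and call its probability $p_j$. Then $U'=(U+Y)/Y$ is a uniform $(h-j)$-dimensional subspace of $V/Y$, independent of $q'$.

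The section $q[U]$ is determined by $U$ and $q'[U']$. So the conditional mean of $b(q[U])$ given $q'$ and $U'$ is a $[0,1]$-valued function of $q'[U']$. Call its mean $\beta_j$. For each $j$ with $p_j>0$, the expectation in (10) is now a value of $\Phi$ on $V/Y$. Thus

$$\Phi(a',b)\le\pi\gamma_{k-d}\sqrt{a_\sigma}\,\sum_jp_j\sqrt{\beta_j}.\tag{11}$$

To bound the sum, note that there are $2^{\nu(i)}$ sections over an $i$-dimensional subspace, where

$$\nu(i)=\binom{k+1}2-\binom{k-i+1}2=ik-\binom i2.$$

Fix $U$ with $\dim(U\cap Y)=j$. The sections $q[U]$ and $q[Y]$ generate $q[U+Y]$. Conditioning on $q\supseteq\sigma$ therefore multiplies the probability of any value of $q[U]$ by at most

$$2^{\nu(h)+\nu(d)-\nu(h+d-j)}\le2^{jk+hd}.$$

Hence $p_j\beta_j\le2^{jk+hd}\beta$. A union bound over independent $j$-tuples in $Y$ gives $p_j\le2^{dj+(h-k)j}$. Since $j\le\min(d,h)$ and $h\le t$, we get $p_j^2\beta_j\le2^{3td}\beta$. Therefore

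$$\sum_jp_j\sqrt{\beta_j}\le(d+1)2^{3td/2}\sqrt\beta\le\tfrac12\,2^{\delta md}\sqrt\beta.$$

Comparing (9) with (11), and using (8), we obtain

$$a_\sigma\le2^{4\delta md}\alpha.\tag{12}$$

*The condition on $b$.* Suppose now that $1\le d\le h$, and put $\pi'=\Pr(q[U]\supseteq\sigma)$. Let $b'$ agree with $b$ on the sections containing $\sigma$ and vanish elsewhere.

The event $q[U]\supseteq\sigma$ means that $U\supseteq Y$ and $q\supseteq\sigma$. Given this event, $q'$ and $U/Y$ are uniform and independent, and $q[U]$ is a function of $q'[U/Y]$. Also $\bar a\ge2^{-d}\tilde a$. Arguing as in (9) for the first inequality, and applying (7) on $V/Y$ for the second, we get

$$\frac{\gamma\pi'b_\sigma\sqrt\alpha}{2\sqrt\beta}\le\Phi(a,b')\le\pi'\gamma_{k-d}\sqrt{a_\sigma b_\sigma}.$$

By (8) and (12), $b_\sigma\le4\cdot2^{6\delta md}\beta\le2^{7\delta md}\beta$.

So (3) holds, and Lemma 2 gives $\Phi(a,b)\le(\frac32-\frac12\Lambda_k)\alpha\beta<0$. This contradicts equality in (7), and the claim follows.

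Finally take $k=m$ and $h=t$ in (7), and let $b$ be the indicator of the sections $\rho$ with $a_\rho>\Lambda_m\bar a_\rho$. This gives the result we need.

**Proposition 3** *Let $m$ be sufficiently large and $\Lambda=4\cdot2^{t/2}$. For every $a:Q(\mathbb F_2^m)\to[0,1]$ and a random section $\rho$ of dimension $t$,*

$$\mathbb E\,(a_\rho-\Lambda\bar a_\rho)_+\le2^{-\delta mt/2}.$$

## 4 Linear Relaxations and the Maximum Cut Problem

We return to $V=\mathbb F_2^m$ and fix $0<\varepsilon<1/4$. We follow the plan of [3, 10, 14]. It calls for a linear functional that is negative on the slack of a valid inequality, but almost nonnegative on every term of a nonnegative factorization.

Put $N=\lceil4t/\varepsilon^2\rceil$ and $D=\lfloor\kappa t\rfloor$. Here $\kappa=\kappa(\varepsilon)>0$ is small enough that, for large $m$, at most $2^{t/16}$ vectors in $\mathbb F_2^N$ have weight at most $D+1$.

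A *sample* $S$ consists of a random $t$-dimensional section $\rho$, say over $U$, and independent random elements $s_i=(u_i,\varphi_i)$ of $\rho$, $i=1,\dots,N$. For $y\in\mathbb F_2^N$, write $u(y)=\sum_iy_iu_i$. The sample is *good* if it has the following two properties.

G1. $\frac1N\sum_i(-1)^{z(u_i)}\ge-\varepsilon$ for all $z\in U^*$.

G2. $u(y)\ne0$ whenever $0<|y|\le D+1$.

By Hoeffding's inequality, G1 fails with probability at most $2^t\exp(-2t)$. Property G2 fails with probability at most $2^{t/16-t}$. So a sample is good with probability at least $1/2$.

For a good sample, the $s_i$ are distinct involutions by G2. Thus $W_S=\frac1N\sum_iA_{s_i}$ is the normalized adjacency matrix of a simple Cayley graph. By G1 and Section 2,

$$\mathrm{mc}(W_S)=\mathrm{sdp}(W_S)\le\tfrac12(1+\varepsilon).\tag{13}$$

For $F:U^*\to\mathbb R$, put $\hat F(u)=\mathbb E_zF(z)(-1)^{z(u)}$. With $\theta=1-\varepsilon$, define

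$$\Psi_S(F):=\sum_{|y|\le D}(-\theta)^{|y|}\,\hat F(u(y)).$$

This is a version of Grigoriev's functional for parity equations [11], damped in the manner of [4]. For a good sample, G2 gives

$$\Psi_S(1)=1,\qquad\Psi_S\big(z\mapsto(-1)^{z(u_i)}\big)=-\theta.\tag{14}$$

Now fix any $a:Q(V)\to[0,1]$. For a sample $S$, let $F(z):=a_{\rho+z}$, and let $\mu$ be the mean of $F$. Note that $\mu=\bar a_\rho=\bar a_{\rho+z}$ for every $z$. We will show that, for some $c_1=c_1(\varepsilon)>0$ and all large $m$,

$$\mathbb E_S\,\big(-\Psi_S(F)-\tfrac\varepsilon2\mu\big)_+\le2^{-c_1m^2}.\tag{15}$$

Split $F=F'+F''$, where $F'=\min(F,\Lambda\mu)$. We have $|\Psi_S(F'')|\le2^{t/16}\,\mathbb E_zF''(z)$. Since $\rho+z$ is again a uniform section, Proposition 3 gives

$$\mathbb E_S|\Psi_S(F'')|\le2^{t/16}\,2^{-\delta mt/2}.\tag{16}$$

To treat $F'$, fix $\rho$. Call $u\in U$ *heavy* if $|\hat{F'}(u)|>2^{-t/8}\mu$. Since $\mathbb E_zF'(z)^2\le\Lambda\mu^2$, Parseval's identity shows that there are at most $\Lambda2^{t/4}=4\cdot2^{3t/4}$ heavy vectors.

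Let $Z\subseteq\mathbb F_2^N$ be the span of the vectors $y$ with $|y|\le D$ and $u(y)$ heavy. For linearly independent $y_1,\dots,y_j$, the vectors $u(y_1),\dots,u(y_j)$ are independent and uniform in $U$. Taking $j=\lfloor\varepsilon D\rfloor$, we get

$$\Pr(\dim Z\ge j)\le\big(2^{t/16}\cdot4\cdot2^{-t/4}\big)^j\le2^{-tj/8}.\tag{17}$$

When $\dim Z\ge j$, we use only the trivial bound $\Psi_S(F')\ge-2^{t/16}$.

Suppose that $\dim Z<j$. Let $\eta_1,\dots,\eta_N$ be independent random signs with mean $-\theta$. Then

$$\sum_{y\in Z}(-\theta)^{|y|}\hat{F'}(u(y))=\mathbb E_{z,\eta}\Big[F'(z)\sum_{y\in Z}\prod_i\big(\eta_i(-1)^{z(u_i)}\big)^{y_i}\Big]\ge0,$$

because the inner sum is the sum of a character of $Z$, and equals $0$ or $|Z|$.

The left-hand side differs from $\Psi_S(F')$ in two ways. It includes the vectors $y\in Z$ with $|y|>D$. It omits the vectors $y\notin Z$ with $|y|\le D$, and for these $u(y)$ is not heavy. Therefore, for large $m$,

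$$\Psi_S(F')\ge-\big(2^j\theta^D+2^{t/16}2^{-t/8}\big)\mu\ge-\tfrac\varepsilon2\mu,$$

where we used $2^j\theta^D\le\exp(-(1-\ln2)\varepsilon D)$. Together with (16) and (17), this bounds the left-hand side of (15) by $2^{t/16}(2^{-\delta mt/2}+2^{-tj/8})$. Both $t$ and $j$ grow linearly with $m$, so (15) follows.

Consider now a matrix $M$ with entries in $[0,1]$, with rows indexed by $Q(V)$ and columns by the good samples, such that

$$M(q,S)=\frac12-\varepsilon+\frac1{2N}\sum_{i=1}^N(-1)^{z(u_i)}\qquad\text{whenever }q\supseteq\rho+z.\tag{18}$$

Its other entries are arbitrary. Suppose that $M(q,S)=\sum_{i=1}^Ra_i(q)b_i(S)$ with nonnegative $a_i$ and $b_i$. We discard the terms with $a_i=0$ and scale so that each $a_i$ has maximum 1. Then $b_i\le1$.

Define $F_i$ and $\mu_i$ from $a_i$ as above. Averaging over $q\supseteq\rho+z$ shows that $\sum_ib_i(S)F_i(z)$ equals the right-hand side of (18). Taking the mean over $z$, and applying $\Psi_S$ with (14), we find

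$$\sum_ib_i(S)\mu_i=\frac12-\varepsilon,\qquad\sum_ib_i(S)\Psi_S(F_i)=\frac12-\varepsilon-\frac\theta2=-\frac\varepsilon2.$$

So every good sample satisfies

$$\frac\varepsilon4\le\sum_ib_i(S)\big(-\Psi_S(F_i)-\tfrac\varepsilon2\mu_i\big)\le\sum_i\big(-\Psi_S(F_i)-\tfrac\varepsilon2\mu_i\big)_+.$$

The last expression is defined and nonnegative for all samples. Taking expectations and using (15) gives $\varepsilon/8\le R\,2^{-c_1m^2}$. The least possible $R$ is the nonnegative rank of $M$, so we have the following bound.

**Proposition 4** *For $m$ sufficiently large in terms of $\varepsilon$, every matrix with entries in $[0,1]$ that satisfies (18) has nonnegative rank at least $\frac\varepsilon8\,2^{c_1m^2}$.*

The passage to linear programs is the argument of Yannakakis [16]. Take a linear relaxation of size $r$ for $\mathcal A(G_m)$, and suppose that $\mathrm{lp}(W_S)\le1-\varepsilon$ for every good sample. By Farkas' lemma, the function $1-\varepsilon-f_{W_S}$ agrees on $P$ with a nonnegative combination of the constant 1 and the slacks of the $r$ inequalities. Evaluating at the points $\xi(x_q)$ shows that

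$$M(q,S):=1-\varepsilon-\mathrm{cut}_{W_S}(x_q)$$

has nonnegative rank at most $r+1$. This matrix has entries in $[0,1]$, and it satisfies (18) by (2). Since $\log n=2m+1$, Proposition 4 and (13) yield the main result.

**Theorem 5** *For every $0<\varepsilon<1/4$ there is a $c>0$ such that the following holds for all sufficiently large $m$, with $n=2^{2m+1}$. For every linear relaxation of size at most $n^{c\log n}$ for the scheme $\mathcal A(G_m)$, there is an instance $W$ with*

$$\mathrm{mc}(W)=\mathrm{sdp}(W)\le\tfrac12+\varepsilon\qquad\text{and}\qquad\mathrm{lp}(W)>1-\varepsilon.$$

*The instance is the normalized adjacency matrix of a simple Cayley graph whose connection set consists of commuting involutions.*

Each of these graphs is a disjoint union of Cayley graphs of $\mathbb F_2^t$. On any one component, the linear program of [8] for $\mathbb F_2^t$ is exact. The theorem shows that the programs belonging to the different abelian subgroups of $G_m$ cannot be merged into one program of polynomial size, even at the cost of a factor close to 2.

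The proof uses only the cuts $x_q$, and these are bisections because $x_q(g\zeta)=-x_q(g)$. So the theorem also holds for relaxations that are only required to contain the bisections, the last problem considered in [8].

The bound passes to other groups. Let $\phi:H\to G_m$ be a surjective homomorphism. Lift a cut $x$ to $x\circ\phi$, and lift an instance by spreading the weight of each $s$ evenly over $\phi^{-1}(s)$. This preserves cut values and adds only zero eigenvalues, so it also preserves (1). A linear relaxation for $\mathcal A(H)$ thus gives one of the same size for $\mathcal A(G_m)$. Now $G_1$ is the dihedral group of order 8, and $G_m$ is generated by $m$ mutually commuting copies of $G_1$. Hence $G_m$ is a quotient of $G_1^m$, and we get the following contrast with the powers of the group of order 2.

**Corollary 6** *Let $H$ be the $m$th direct power of the dihedral group of order 8, and let $n=8^m$. For any fixed ratio strictly between $1/2$ and $1$, the smallest linear relaxation for $\mathcal A(H)$ with at least that ratio has size $n^{\Theta(\log n)}$.*

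Proposition 4 also applies to quantum states. Represent $G_m$ on $\mathbb C^V$ by letting $R(u,\varphi)$ send the unit vector $e_v$ to $(-1)^{\varphi(v)}e_{v+u}$. The *expectation vector* of a Hermitian matrix $X\succeq0$ of trace 1 has the coordinates $\mathrm{tr}\,R(s)X$, where $s$ ranges over the involutions of $G_m$. The stabilizer state $2^{-m/2}\sum_v(-1)^{q(v)}e_v$ is an eigenvector of $R(s)$ with eigenvalue $\psi_q(s)$ for every $s\in K_q$. Let $\xi^q$ be the expectation vector of the projection onto this state.

Suppose that a polytope contains all the $\xi^q$, and that each of its points is within $1-3\varepsilon$ of some expectation vector in the maximum norm. For a good sample, put $f_S(\xi)=\frac12-\frac1{2N}\sum_i\xi_{s_i}$. By G1, $f_S\le\frac12(1+\varepsilon)$ on expectation vectors. Hence $f_S\le1-\varepsilon$ on the polytope. The matrix with entries $1-\varepsilon-f_S(\xi^q)$ then satisfies the hypotheses of Proposition 4, and Farkas' lemma applies as before.

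**Corollary 7** *Fix $0\le\Delta<1$. Suppose that a polytope contains all the vectors $\xi^q$, and that each of its points is within $\Delta$ of an expectation vector in the maximum norm. Then every polyhedron projecting onto it needs $2^{\Omega(m^2)}$ inequalities, where the implied constant depends on $\Delta$.*

Theorem 5 does not cover symmetric schemes. For these, size $n$ gives the ratio $0.878$ by [8, 9], and size $n^{O(\log n)}$ gives any fixed ratio below 1 by Theorem 1. We do not know whether polynomial size suffices for the latter.

## References

[1] N. ALON and Y. ROICHMAN. Random Cayley graphs and expanders. *Random Structures and Algorithms*, 5:271–284, 1994.

[2] N. ALON and B. SUDAKOV. Bipartite subgraphs and the smallest eigenvalue. *Combinatorics, Probability and Computing*, 9:1–12, 2000.

[3] S.O. CHAN, J.R. LEE, P. RAGHAVENDRA, and D. STEURER. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

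[4] M. CHARIKAR, K. MAKARYCHEV, and Y. MAKARYCHEV. Integrality gaps for Sherali–Adams relaxations. In *Proc. of the 41st ACM Symp. on Theory Comput.*, 2009.

[5] D. ELLIS, G. KINDLER, and N. LIFSHITZ. An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games. In *Proc. of the 55th ACM Symp. on Theory Comput.*, 2023.

[6] S. EVRA, G. KINDLER, and N. LIFSHITZ. Polynomial Bogolyubov for special linear groups via tensor rank. arXiv:2404.00641, 2024.

[7] H. FAWZI. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

[8] M.X. GOEMANS and F. RENDL. Semidefinite programs and association schemes. *Computing*, 63:331–340, 1999.

[9] M.X. GOEMANS and D.P. WILLIAMSON. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[10] M. GÖÖS, S. LOVETT, R. MEKA, T. WATSON, and D. ZUCKERMAN. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869, 2016.

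[11] D. GRIGORIEV. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[12] A. KARANJAI, J.J. WALLMAN, and S.D. BARTLETT. Contextuality bounds the efficiency of classical simulation of quantum processes. arXiv:1802.07744, 2018.

[13] S. KHOT, D. MINZER, and M. SAFRA. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198:1–92, 2023.

[14] P.K. KOTHARI, R. MEKA, and P. RAGHAVENDRA. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. of the 49th ACM Symp. on Theory Comput.*, 2017.

[15] J.A. TROPP. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[16] M. YANNAKAKIS. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
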